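# Error bounds for the two-level correction of coarse-graining errors: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem for the two-level method of Kobayashi, Rohrbach, Scheichl, Wilding and Jack. The proof uses one exact relation for the reweighted average, in which the random normalisation never appears as a denominator. It needs no tail bounds, no central limit theorem, and no moments of the weights beyond the second. The bias bound improves by a factor of more than three. The mean square error bound, originally derived by discarding higher-order terms, is proved with the same leading constant.

## I. INTRODUCTION

A coarse-grained (CG) model is cheaper to simulate than the fine-grained (FG) system that it represents, but its averages carry systematic errors. Kobayashi *et al.* [1] introduced a two-level (TL) method that removes these errors by attaching random weights to CG configurations. They applied it to the Asakura-Oosawa (AO) mixture. Their main theoretical result (Sec. V and Appendix D of Ref. [1]) says that the TL estimator converges to the FG average, with explicit bounds on its bias and on its leading-order mean square error.

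The difficulty is that the weights are divided by their sample mean, which may be close to zero. Following Agapiou *et al.* [2], Ref. [1] bounds the bias by separating two cases, according to whether this mean exceeds half of its expectation. One case uses the Cauchy-Schwarz inequality and the other uses Chebyshev's inequality. For the mean square error, fluctuations of the denominator are dropped without an estimate. A central limit theorem was given later [3], but convergence in distribution does not by itself control this error.

Recent treatments of the same denominator also separate a good event from a bad one. Jeunen and Gupta [4] analyse the mean square error for bounded weights, using Hoeffding's inequality and fourth moments. Shin *et al.* [5] use a case split and fourth moments for the leading bias. Deligiannidis *et al.* [6] obtain the leading bias for possibly unbounded observables, assuming an inverse moment of the weights.

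In this work we never estimate the denominator. We write the error of the reweighted average as $\hat{\mathcal E}=T-\epsilon\hat{\mathcal E}$, where $T$ and $\epsilon$ are ordinary sample means and $\hat{\mathcal E}$ is bounded. Substituting this relation into itself gives the bias immediately. For the mean square error, it is enough to separate the diagonal and off-diagonal terms of $\epsilon^2$.

The individual tools are classical. The relation for $\hat{\mathcal E}$ underlies the Hartley-Ross formula for ratio estimators [7], whose expansions with remainder have a long history [8]. It is also used for mean square bounds in particle filtering and importance sampling [2,9,10]. Such a bound, followed by the Cauchy-Schwarz inequality, is another known way to get the order of the bias, but it misses the leading constant required here for the mean square error. Our off-diagonal calculation is the simplest case of Hoeffding's variance formula for U-statistics [11]. The contribution of this work is to show that these tools give the whole theorem in a few lines, under its original assumptions.

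Sec. II defines the method and Sec. III describes its weights for the AO model. The theorem is stated and proved in Sec. IV, and Sec. V concludes. The appendices contain a derivation of the Jarzynski identity and two supplementary results.

## II. THE TWO-LEVEL METHOD

### A. Outline

We follow the notation of Ref. [1]. A coarse configuration $\mathcal C$ has density $p_{\rm c}$ in the CG model and marginal density $p_{\rm m}=w\,p_{\rm c}$ in the FG model. The corresponding averages of an observable $A(\mathcal C)$ are $\langle A\rangle_{\rm c}$ and $\langle A\rangle_{\rm f}$. The coarse-graining error is $\Delta=\langle A\rangle_{\rm f}-\langle A\rangle_{\rm c}$.

The first level computes the mean $\hat A_{\rm c}$ of $A$ over $\mathcal N_{\rm c}$ samples from $p_{\rm c}$. The second level takes $\mathcal N_{\rm f}$ samples $\mathcal C_j$ from $p_{\rm c}$ and generates a random weight $\hat W_j>0$ for each. An overbar denotes a mean over this second set, so that $\overline u=\mathcal N_{\rm f}^{-1}\sum_j u_j$. The TL estimator is

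$$
\hat A=\hat A_{\rm c}+\hat\Delta,\qquad
\hat\Delta=\overline{(\hat w-1)A},\qquad
\hat w_j=\hat W_j\Big/\,\overline{\hat W}. \tag{1}
$$

### B. General properties

Let $\langle\cdot\rangle_{\rm J}$ be the average over the weight computation at fixed $\mathcal C$, and let $\langle\cdot\rangle$ be the average over all randomness. The weights are required to satisfy

$$
\langle\hat W\rangle_{\rm J}=\xi\,w(\mathcal C) \tag{2}
$$

for a constant $\xi>0$, whose value need not be known. We define

$$
X=\hat W/\xi,\qquad H_{\rm f}=\langle(X-1)^2\rangle,\qquad D_{\chi^2}=\langle(w-1)^2\rangle_{\rm c}. \tag{3}
$$

Here $D_{\chi^2}$ measures the inaccuracy of the CG model, while $H_{\rm f}$ also includes the noise in the weights.

## III. ASAKURA-OOSAWA MODEL SYSTEM

### A. Fine-grained and coarse-grained models

In the AO model, $\mathcal C$ describes $N$ large hard spheres. The remaining variables $\mathcal F$ describe $n$ small spheres, which may overlap one another but not the large ones. The densities with respect to the usual grand canonical measures are

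$$
p_{\rm f}(\mathcal C,\mathcal F)=\frac{{\rm e}^{\beta\mu_{\rm B}N+\beta\mu_{\rm S}n-\beta U_{\rm f}(\mathcal C,\mathcal F)}}{\Xi_{\rm f}},\qquad
p_{\rm c}(\mathcal C)=\frac{{\rm e}^{\beta\mu_{\rm B}N-\beta U_{\rm c}(\mathcal C)}}{\Xi_{\rm c}}. \tag{4}
$$

The energy $U_{\rm f}$ enforces the overlap constraints. The effective energy $U_{\rm c}$ is finite exactly when no large spheres overlap, and its form is otherwise irrelevant here. Integrating over $\mathcal F$ gives

$$
w(\mathcal C)=\frac{\Xi_{\rm c}}{\Xi_{\rm f}}\,{\rm e}^{\beta U_{\rm c}(\mathcal C)}\,\Xi_{\rm S}(\mu_{\rm S},\mathcal C),\qquad
\Xi_{\rm S}(\mu,\mathcal C)=\int{\rm e}^{\beta\mu n-\beta U_{\rm f}(\mathcal C,\mathcal F)}\,{\rm d}\mathcal F. \tag{5}
$$

### B. Jarzynski integration

Fix $\mathcal C$ and a schedule $\mu_0,\mu_1,\dots,\mu_K=\mu_{\rm S}$. A run starts from a configuration $\mathcal F_1$ in equilibrium at $\mu_0$. It passes from $\mathcal F_k$ to $\mathcal F_{k+1}$ by Monte Carlo moves that preserve equilibrium at $\mu_k$, using $M$ sweeps in total. If $n_k$ is the particle number in $\mathcal F_k$, the output of the run is $\mathcal I=\sum_{k=1}^K n_k(\mu_k-\mu_{k-1})$. The weight combines $m$ independent runs:

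$$
\hat W=\Xi_{\rm S}(\mu_0,\mathcal C)\,{\rm e}^{\beta U_{\rm c}(\mathcal C)}\,\frac1m\sum_{p=1}^m{\rm e}^{\beta\mathcal I_p}. \tag{6}
$$

As in the analysis of Ref. [1], the dilute partition function $\Xi_{\rm S}(\mu_0,\mathcal C)$ is treated as known. Appendix A proves the Jarzynski identity

$$
\Xi_{\rm S}(\mu_0,\mathcal C)\,\langle{\rm e}^{\beta\mathcal I}\rangle_{\rm J}=\Xi_{\rm S}(\mu_{\rm S},\mathcal C). \tag{7}
$$

Together with (5), this gives (2) with $\xi=\Xi_{\rm f}/\Xi_{\rm c}$, for all $M$ and $m$.

## IV. ERROR ESTIMATION AND ALGORITHMIC PARAMETERS

### A. Overview

The assumptions are those of Ref. [1]. The weights obey (2) and have finite variance, so $H_{\rm f}<\infty$. The pairs $(\mathcal C_j,\hat W_j)$ are independent and identically distributed. The first-level samples are independent of these pairs and of each other. Finally, $\delta A=A-\langle A\rangle_{\rm f}$ satisfies $|\delta A|\le a$.

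We prove that $\hat A\to\langle A\rangle_{\rm f}$ almost surely as both sets of samples are extended indefinitely. For all sample sizes, the bias satisfies

$$
\big|\langle\hat A\rangle-\langle A\rangle_{\rm f}\big|\le\frac{a(1+2H_{\rm f})}{\mathcal N_{\rm f}}. \tag{8}
$$

The mean square error $h^2=\langle(\hat A-\langle A\rangle_{\rm f})^2\rangle$ satisfies

$$
h^2\le a^2\left[\frac1{\mathcal N_{\rm c}}+\frac{H_{\rm f}}{\mathcal N_{\rm f}}\right]+o(\mathcal N_{\rm f}^{-1}) \tag{9}
$$

as $\mathcal N_{\rm f}\to\infty$, uniformly in $\mathcal N_{\rm c}$, with the model, observable and weight procedure held fixed. For all sample sizes we also have

$$
h^2\le a^2\left[\frac1{\mathcal N_{\rm c}}+\frac{4H_{\rm f}}{\mathcal N_{\rm f}}\right]. \tag{10}
$$

To evaluate $H_{\rm f}$, Ref. [1] further assumes that $\beta\mathcal I$ is Gaussian at each fixed $\mathcal C$, with variance $\Lambda/M$ (we absorb $\beta^2$ into $\Lambda$). Under that assumption, which is used nowhere else,

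$$
H_{\rm f}=D_{\chi^2}+(D_{\chi^2}+1)\,\frac{{\rm e}^{\Lambda/M}-1}{m}. \tag{11}
$$

The bias bound of Ref. [1] is $6a(1+H_{\rm f})/\mathcal N_{\rm f}$, which follows from (8). Equations (9) and (11) are its leading-order error bound, with the neglected term displayed. Appendix B shows that (9) is false in general without that term.

### B. Convergence of the mean

Write $y=X-1$. By (2) and (3),

$$
\langle y\rangle=0,\qquad\langle y^2\rangle=H_{\rm f},\qquad\langle X\,\delta A\rangle=\langle\delta A\rangle_{\rm f}=0. \tag{12}
$$

Define

$$
\epsilon=\overline y,\qquad T=\overline{X\,\delta A},\qquad\hat{\mathcal E}=\overline{\hat w\,\delta A}.
$$

The numbers $\hat w_j=X_j/(1+\epsilon)$ are positive and their sample mean is one. Therefore

$$
\hat{\mathcal E}=T-\epsilon\hat{\mathcal E},\qquad|\hat{\mathcal E}|\le a,\qquad\hat\Delta=\hat{\mathcal E}-\overline{\delta A}. \tag{13}
$$

By the strong law of large numbers, almost surely $T\to0$, $\epsilon\to0$, $\overline{\delta A}\to-\Delta$ and $\hat A_{\rm c}\to\langle A\rangle_{\rm c}$. Hence $\hat{\mathcal E}\to0$ and $\hat A\to\langle A\rangle_{\rm f}$.

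Since $\langle\delta A\rangle=-\Delta$, the bias of $\hat A$ equals $\langle\hat{\mathcal E}\rangle$. Substituting the first relation of (13) into itself gives

$$
\hat{\mathcal E}=T-\epsilon T+\epsilon^2\hat{\mathcal E}.
$$

Independence and (12) imply $\langle T\rangle=0$, $\langle\epsilon T\rangle=\langle X^2\delta A\rangle/\mathcal N_{\rm f}$ and $\langle\epsilon^2\rangle=H_{\rm f}/\mathcal N_{\rm f}$. Thus

$$
\langle\hat{\mathcal E}\rangle=-\frac{\langle X^2\delta A\rangle}{\mathcal N_{\rm f}}+\langle\epsilon^2\hat{\mathcal E}\rangle. \tag{14}
$$

In absolute value, the first term is at most $a(1+H_{\rm f})/\mathcal N_{\rm f}$ and the second is at most $aH_{\rm f}/\mathcal N_{\rm f}$. This proves (8).

### C. Mean square error

The estimator $\hat A_{\rm c}$ has mean $\langle A\rangle_{\rm c}$ and is independent of $\hat\Delta$. Hence

$$
h^2=\frac{{\rm Var}_{\rm c}(A)}{\mathcal N_{\rm c}}+h_{\rm f}^2,\qquad h_{\rm f}^2=\langle(\hat\Delta-\Delta)^2\rangle, \tag{15}
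$$

where ${\rm Var}_{\rm c}(A)\le a^2$. From (13),

$$
\hat\Delta-\Delta=\big(\overline{y\,\delta A}-\Delta\big)-\epsilon\hat{\mathcal E}. \tag{16}
$$

By (12), $\langle y\,\delta A\rangle=\Delta$. The bracket in (16) therefore has mean square $\Sigma/\mathcal N_{\rm f}$, where $\Sigma={\rm Var}(y\,\delta A)\le a^2H_{\rm f}$. The triangle inequality gives

$$
\big|\sqrt{\mathcal N_{\rm f}}\,h_{\rm f}-\sqrt\Sigma\,\big|\le r,\qquad
r^2=\mathcal N_{\rm f}\langle\epsilon^2\hat{\mathcal E}^2\rangle\le a^2H_{\rm f}. \tag{17}
$$

This proves (10). To obtain (9), it remains to show that $r\to0$. Expand the square as

$$
\mathcal N_{\rm f}\,\epsilon^2=\overline{y^2}+Q,\qquad Q=\frac2{\mathcal N_{\rm f}}\sum_{i<j}y_iy_j.
$$

Each product $y_iy_j$ has mean square $H_{\rm f}^2$. Two different products are orthogonal, because some index occurs in only one of them. Hence $\langle Q^2\rangle\le2H_{\rm f}^2$. Using the symmetry of $\hat{\mathcal E}$ in the samples for the diagonal part, and the Cauchy-Schwarz inequality for $Q$, we find

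$$
r^2\le\langle y_1^2\hat{\mathcal E}^2\rangle+\sqrt2\,H_{\rm f}\,\langle\hat{\mathcal E}^4\rangle^{1/2}. \tag{18}
$$

We know that $|\hat{\mathcal E}|\le a$, that $\hat{\mathcal E}\to0$ almost surely, and that $y_1^2$ is integrable. Both terms therefore vanish by dominated convergence. This proves (9).

Finally, let $v(\mathcal C)={\rm Var}_{\rm J}({\rm e}^{\beta\mathcal I})/\langle{\rm e}^{\beta\mathcal I}\rangle_{\rm J}^2$. At fixed $\mathcal C$, Eqs. (2) and (6) show that $X$ has mean $w$ and variance $w^2v/m$. Consequently

$$
H_{\rm f}=D_{\chi^2}+\frac{\langle w^2v\rangle_{\rm c}}{m}. \tag{19}
$$

In the Gaussian case $v={\rm e}^{\Lambda/M}-1$. Since $\langle w^2\rangle_{\rm c}=D_{\chi^2}+1$, this gives (11) and completes the proof.

### D. Implications for the TL method

The same calculation identifies both leading coefficients. The Cauchy-Schwarz inequality gives $\mathcal N_{\rm f}|\langle\epsilon^2\hat{\mathcal E}\rangle|\le r\sqrt{H_{\rm f}}$, so (14) and (17) yield

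$$
\mathcal N_{\rm f}\big(\langle\hat A\rangle-\langle A\rangle_{\rm f}\big)\to-\langle X^2\delta A\rangle,\qquad
\mathcal N_{\rm f}\,h_{\rm f}^2\to\Sigma. \tag{20}
$$

These expressions are known [1,3,5,6]. For bounded observables, the argument above establishes them from the finite variance of the weights alone.

The advice of Ref. [1] on choosing parameters is unchanged. At fixed cost $mM\mathcal N_{\rm f}$ and fixed $M$, Eq. (19) shows that $m=1$ minimises $H_{\rm f}/\mathcal N_{\rm f}$, whether or not $\mathcal I$ is Gaussian. In practice, the second-level configurations are taken from the first-level sample. Appendix C shows that (8) and (9) remain valid in that case.

## V. CONCLUSION

The convergence theorem for the TL method follows from the relation $\hat{\mathcal E}=T-\epsilon\hat{\mathcal E}$ and the bound $|\hat{\mathcal E}|\le a$. Using the relation twice gives the bias. Using it once gives the mean square error, with a remainder controlled by (18). Samples with an unusually small total weight need no separate treatment. As in Ref. [1], we have assumed independent configurations, so correlations along a CG Markov chain would require further analysis.

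## APPENDIX A: JARZYNSKI AVERAGE

Equation (7) is due to Jarzynski [12]; see also Ref. [13]. Ref. [1] derives it by reversing paths, using detailed balance. We recall the standard forward argument, a discrete version of those in Refs. [14,15], which needs only invariance.

Fix $\mathcal C$, and write $\gamma_k(\mathcal F)={\rm e}^{\beta\mu_kn-\beta U_{\rm f}(\mathcal C,\mathcal F)}$ and $\Xi_0=\Xi_{\rm S}(\mu_0,\mathcal C)$. Let $\mathcal I^{(k)}$ be the sum of the first $k$ terms of $\mathcal I$. We claim that, for every measurable $g\ge0$,

$$
\Xi_0\big\langle{\rm e}^{\beta\mathcal I^{(k)}}g(\mathcal F_k)\big\rangle_{\rm J}=\int g\,\gamma_k\,{\rm d}\mathcal F. \tag{A1}
$$

This holds for $k=1$ because $\mathcal F_1$ has density $\gamma_0/\Xi_0$. Suppose that it holds for $k$. The transition operator $P_k$ from $\mathcal F_k$ to $\mathcal F_{k+1}$ preserves $\gamma_k$, so the Markov property gives

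$$
\Xi_0\big\langle{\rm e}^{\beta\mathcal I^{(k)}}g(\mathcal F_{k+1})\big\rangle_{\rm J}
=\int(P_kg)\,\gamma_k\,{\rm d}\mathcal F=\int g\,\gamma_k\,{\rm d}\mathcal F.
$$

Replacing $g$ by $g\,{\rm e}^{\beta n(\mu_{k+1}-\mu_k)}$ gives (A1) for $k+1$. The case $k=K$, $g=1$ is (7).

## APPENDIX B: NECESSITY OF THE CORRECTION TERM IN (9)

Take $\mathcal C=(x,s)$, with $x$ and $s$ independent under $p_{\rm c}$. Let $s=\pm1$ with equal probabilities. Let $x=\frac1{10}$ with probability $\frac1{10}$, and $x=\frac{11}{10}$ otherwise. Set $\hat W=w=x$ and $A=s$. Then $\Delta=0$, $a^2={\rm Var}_{\rm c}(A)=1$, $H_{\rm f}=\frac9{100}$ and $\langle y^3\rangle=-\frac45H_{\rm f}$.

Averaging over the signs and using $(1+\epsilon)^{-2}\ge1-2\epsilon$ gives

$$
\mathcal N_{\rm f}h_{\rm f}^2=\left\langle\frac{\overline{y^2}-\epsilon^2}{(1+\epsilon)^2}\right\rangle
\ge\big\langle(\overline{y^2}-\epsilon^2)(1-2\epsilon)\big\rangle
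=H_{\rm f}\Big(1-\frac1{\mathcal N_{\rm f}}\Big)\Big(1+\frac8{5\mathcal N_{\rm f}}\Big).
$$

The last step uses $\langle\overline{y^2}\,\epsilon\rangle=\langle y^3\rangle/\mathcal N_{\rm f}$ and $\langle\epsilon^3\rangle=\langle y^3\rangle/\mathcal N_{\rm f}^2$. The right side exceeds $H_{\rm f}$ for every $\mathcal N_{\rm f}\ge3$. By (15), the bound (9) without its last term fails at all these sample sizes, even though the weights are exact.

## APPENDIX C: SAMPLES SHARED BETWEEN THE LEVELS

Suppose that the second level uses the first $\mathcal N_{\rm f}$ of the $\mathcal N_{\rm c}\ge\mathcal N_{\rm f}$ independent first-level configurations. Sec. IV B did not use independence between the levels, so its conclusions still hold. From (16),

$$
\hat A-\langle A\rangle_{\rm f}=\sum_{i=1}^{\mathcal N_{\rm c}}c_i\,\delta A(\mathcal C_i)-\epsilon\hat{\mathcal E},
$$

where $c_i=1/\mathcal N_{\rm c}+y_i/\mathcal N_{\rm f}$ for $i\le\mathcal N_{\rm f}$, and $c_i=1/\mathcal N_{\rm c}$ otherwise. The sum has mean $-\Delta+\Delta=0$ and independent terms. Its mean square is therefore at most

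$$
a^2\sum_i\langle c_i^2\rangle=a^2\left[\frac1{\mathcal N_{\rm c}}+\frac{H_{\rm f}}{\mathcal N_{\rm f}}\right],
$$

which is $O(\mathcal N_{\rm f}^{-1})$. The remainder $\epsilon\hat{\mathcal E}$ has mean square $r^2/\mathcal N_{\rm f}=o(\mathcal N_{\rm f}^{-1})$, so the triangle inequality gives (9).

## REFERENCES

[1] H. Kobayashi, P. B. Rohrbach, R. Scheichl, N. B. Wilding, and R. L. Jack, "Correction of coarse-graining errors by a two-level method: application to the Asakura-Oosawa model," arXiv:1907.07912 (2019).

[2] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, and A. M. Stuart, "Importance sampling: Intrinsic dimension and computational cost," Statist. Sci. **32**, 405 (2017), Theorem 2.1.

[3] P. B. Rohrbach, H. Kobayashi, R. Scheichl, N. B. Wilding, and R. L. Jack, "Multilevel simulation of hard-sphere mixtures," arXiv:2206.00974 (2022).

[4] O. Jeunen and S. Gupta, "Additive control variates dominate self-normalisation in off-policy evaluation," arXiv:2602.14914 (2026), Theorem 3.1.

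[5] S. Shin, J. Pang, and K.-S. Jun, "Uniform race: Parameter-free approximate rejection sampling," arXiv:2609.34639 (2026), Appendix F.3.

[6] G. Deligiannidis, P. E. Jacob, E. M. Khribch, and G. Wang, "On importance sampling and independent Metropolis-Hastings with an unbounded weight function," arXiv:2411.09514 (2024, revised 2026), Theorem 2.1.

[7] H. O. Hartley and A. Ross, "Unbiased ratio estimators," Nature **174**, 270 (1954).

[8] I. P. David and B. V. Sukhatme, "On the bias and mean square error of the ratio estimator," J. Am. Stat. Assoc. **69**, 464 (1974).

[9] D. Crisan and A. Doucet, "A survey of convergence results on particle filtering methods for practitioners," IEEE Trans. Signal Process. **50**, 736 (2002).

[10] P. Del Moral, *Feynman-Kac Formulae* (Springer, 2004).

[11] W. Hoeffding, "A class of statistics with asymptotically normal distribution," Ann. Math. Statist. **19**, 293 (1948).

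[12] C. Jarzynski, "Nonequilibrium equality for free energy differences," Phys. Rev. Lett. **78**, 2690 (1997).

[13] R. M. Neal, "Annealed importance sampling," Statistics and Computing **11**, 125 (2001).

[14] C. Jarzynski, "Equilibrium free-energy differences from nonequilibrium measurements: A master-equation approach," Phys. Rev. E **56**, 5018 (1997).

[15] G. Hummer and A. Szabo, "Free energy reconstruction from nonequilibrium single-molecule pulling experiments," Proc. Natl. Acad. Sci. USA **98**, 3658 (2001).
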